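# Sliced Wasserstein Barycenters of Gaussians: A Short Proof in Quantile Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz Martín and Murphy proved that every sliced Wasserstein barycenter of Gaussian templates is Gaussian. Their argument uses the Gelbrich inequality, its equality case, and the formula for the distance between Gaussians. We replace all three by one linear identity, evaluated first at the moment-matched Gaussian and then at the templates. This also gives the exact gain from Gaussian replacement and removes the nondegeneracy hypothesis. The same coordinates give short proofs of their first-variation formula and their certificate of global optimality, without the continuity equation, a differentiability theorem for $W_2^2$, or Kantorovich duality.

## 1. Introduction

Write $\mathcal P_2(\mathbb R^d)$, $d\ge2$, for the probability measures with finite second moment. Fix templates $\nu_1,\dots,\nu_N\in\mathcal P_2(\mathbb R^d)$ and weights $\lambda_j\ge0$ with sum $1$. A *sliced Wasserstein (SW) barycenter* is a minimizer of

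$$
\mathcal F^\lambda(\mu)=\frac12\sum_{j=1}^N\lambda_j\,SW_2^2(\mu,\nu_j),\qquad \mu\in\mathcal P_2(\mathbb R^d). \tag{1}
$$

The main subject of this note is Theorem 1 of Díaz Martín and Murphy [DM]. It assumes that the templates are Gaussian and that one template of positive weight has a positive definite covariance. It has two conclusions:

1. *Reduction:* the infimum of (1) is unchanged if $\mu$ is required to be Gaussian.
2. *Rigidity:* every minimizer of (1) is Gaussian.

Our proof comes from a picture. Through their quantile functions, the Gaussians on the line form a half-plane in $L^2(0,1)$, whose edge consists of the Dirac masses. A non-Gaussian measure and its moment-matched Gaussian are equally far from every Dirac mass, so their perpendicular bisector contains that edge. The open half-plane therefore lies on one side of the bisector. It is the side of the moment-matched Gaussian, which is itself a point of the half-plane.

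**Related Work.**

- *Gaussian barycenters.* The classical $W_2$ statement is due to Agueh and Carlier [AC]. The comparison of a candidate with its moment-matched Gaussian, through Gelbrich's inequality [G], is used in [ABCM] and carried out slice by slice in [DM]. The latter is the only earlier proof of the sliced statement known to us. We keep the same competitor and change the way of comparing.

- *First variation.* For compactly supported measures, the derivative of $SW_2^2$ is computed in [B, Prop. 5.1.7] and [VKM, Prop. 4.7(c)]. Compactness is dropped in [DM, Prop. 1], and a one-sided formula for random displacements appears in [SS, App. B.1]. One can also apply the general differentiability theorem for $W_2^2$ ([AGS, Thm. 10.2.6], [AJ]) on each slice. We claim no novelty for the formula.

- *Techniques.* The sliced quantile representation is essentially the transform of [KPR]. Expanding the distance to a location–scale family in quantile coordinates is classical [BCMR]. It reflects the cone structure of Wasserstein space [TY], whose law of cosines also implies identity (5) below. Wang and Wei [WW] use the fact that a measure and its moment-matched Gaussian are equidistant from the apex to study the nearest Gaussian. The limit in Lemma 1 is a sliced form of the derivative of the monotone rearrangement [MT]. We identify it with smooth test functions, as in the proof of [AGS, Prop. 8.4.6].

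**Contributions and Organization.** Section 2 lists the textbook facts that we use. Section 3 contains the Gaussian theorem, with an exact remainder. Sections 4 and 5 treat the two other principal results of [DM], the first-variation formula and the optimality certificate. These three sections are logically independent, apart from shared notation. Section 6 compares the arguments with the original ones. Complete proofs are in the appendices, and no result of [DM] is used.

## 2. Preliminaries

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $\mu^\theta$ be the image of $\mu$ under $x\mapsto x\cdot\theta$. By definition,

$$
SW_2^2(\mu,\nu)=\int_{\mathbb S^{d-1}}W_2^2(\mu^\theta,\nu^\theta)\,d\sigma(\theta).
$$

Denote the distribution function of $\mu^\theta$ by $F_\mu^\theta$, and its quantile function by

$$
Q_\mu^\theta(u)=\inf\{s:F_\mu^\theta(s)\ge u\},\qquad 0<u<1.
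$$

Both are jointly Borel in their two variables. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscripts refer to $L^2(0,1)$. We need the following facts for $\mu,\nu\in\mathcal P_2(\mathbb R^d)$.

- **(F1)** Under Lebesgue measure on $(0,1)$, the function $Q_\mu^\theta$ has law $\mu^\theta$. Moreover, $W_2(\mu^\theta,\nu^\theta)=\|Q_\mu^\theta-Q_\nu^\theta\|$ [S, Props. 2.2 and 2.17].
- **(F2)** If $SW_2(\mu,\nu)=0$, then $\mu=\nu$ [B, Sec. 5.1].
- **(F3)** If $\mu^\theta$ is non-atomic, the monotone transport map from $\mu^\theta$ to $\nu^\theta$ is $T=Q_\nu^\theta\circ F_\mu^\theta$, defined $\mu^\theta$-a.e. [S, Thm. 2.5]. It satisfies $T\circ Q_\mu^\theta=Q_\nu^\theta$ a.e.

Appendix B recalls the proofs of (F2) and of the last identity. The Gaussian theorem needs only (F1) and (F2).

## 3. The Gaussian Case

Gaussians may have singular covariance, so Dirac masses are included. If $z$ is the quantile function of $\mathcal N(0,1)$, then

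$$
Q^\theta_{\mathcal N(m,S)}=m\cdot\theta+\sqrt{\theta^\top S\theta}\;z. \tag{2}
$$

For a measure $\mu$ with mean $m_\mu$ and covariance $C_\mu$, put $\gamma_\mu=\mathcal N(m_\mu,C_\mu)$.

**Theorem 1.** *Let $\nu_j=\mathcal N(m_j,S_j)$, and suppose that $\lambda_jS_j\ne0$ for some $j$. Every non-Gaussian $\mu\in\mathcal P_2(\mathbb R^d)$ satisfies*

$$
\mathcal F^\lambda(\mu)-\mathcal F^\lambda(\gamma_\mu)
=\frac12\int_{\mathbb S^{d-1}}
\frac{\sum_j\lambda_j\sqrt{\theta^\top S_j\theta}}{\sqrt{\theta^\top C_\mu\theta}}\;
W_2^2(\mu^\theta,\gamma_\mu^\theta)\,d\sigma(\theta)>0. \tag{3}
$$

*Consequently, all minimizers of $\mathcal F^\lambda$ are Gaussian, and*

$$
\inf_{\mu\in\mathcal P_2(\mathbb R^d)}\mathcal F^\lambda(\mu)=\inf_{\mu\ \mathrm{Gaussian}}\mathcal F^\lambda(\mu). \tag{4}
$$

The hypothesis is weaker than positive definiteness, so this contains [DM, Thm. 1].

**Proof sketch.** Since $\mu$ and $\gamma_\mu$ share their first two moments, expanding two squares gives

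$$
W_2^2(\mu^\theta,\nu^\theta)-W_2^2(\gamma_\mu^\theta,\nu^\theta)=\kappa(\theta)\sqrt{\theta^\top S\theta}
\qquad\text{for every }\nu=\mathcal N(m,S), \tag{5}
$$

with $\kappa(\theta)$ independent of $\nu$. The choice $\nu=\gamma_\mu$ identifies $\kappa$, and the choices $\nu=\nu_j$ give (3).

**Remark 1.** The two consequences also hold when $\lambda_jS_j=0$ for every $j$. All templates of positive weight are then Dirac masses, and

$$
\mathcal F^\lambda(\mu)=\frac1{2d}\int|x-\bar m|^2\,d\mu(x)+\text{const},\qquad \bar m=\sum_j\lambda_jm_j.
$$

The only minimizer is $\delta_{\bar m}$. Thus reduction and rigidity require no assumption on the covariances.

**Remark 2.** Identity (3) also controls approximate minimizers. If $S_i\succeq a\,\mathrm{Id}$ and $C_\mu\preceq A\,\mathrm{Id}$ with $a,A>0$, the quotient in (3) is at least $\lambda_i\sqrt{a/A}$. Hence

$$
\lambda_i\sqrt{a/A}\;SW_2^2(\mu,\gamma_\mu)\le2\bigl(\mathcal F^\lambda(\mu)-\inf\mathcal F^\lambda\bigr).
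$$

## 4. The First Variation in Wasserstein Space

The templates are now arbitrary elements of $\mathcal P_2(\mathbb R^d)$. Let $\mathrm{Tan}_\mu$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty(\mathbb R^d)\}$ in $L^2(\mu;\mathbb R^d)$.

**Standing Assumptions:** The slice $\mu^\theta$ has no atoms for $\sigma$-a.e. $\theta$. We take jointly Borel versions $T_{j,\theta}^\mu$ of the monotone maps from $\mu^\theta$ to $\nu_j^\theta$, as provided by the formula in (F3), and set

$$
U_j^\mu(x)=\int_{\mathbb S^{d-1}}\bigl(x\cdot\theta-T_{j,\theta}^\mu(x\cdot\theta)\bigr)\theta\,d\sigma(\theta).
$$

Let $X\sim\mu$, let $V$ be any square-integrable random vector on the same probability space, and let $\mu_t$ be the law of $X+tV$. The perturbations in [DM, Prop. 1] are those with $V=v(X)$ and $v\in C_c^1(\mathbb R^d;\mathbb R^d)$.

**Proposition 1.** *Each $U_j^\mu$ is a well-defined element of $\mathrm{Tan}_\mu$, and*

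$$
\frac d{dt}\Big|_{t=0}\mathcal F^\lambda(\mu_t)=\mathbb E\Bigl[\sum_j\lambda_jU_j^\mu(X)\cdot V\Bigr]. \tag{6}
$$

*No other field in $L^2(\mu;\mathbb R^d)$ represents this derivative for all $V=v(X)$ with $v\in C_c^1$. Thus $\nabla_{W_2}\mathcal F^\lambda(\mu)=\sum_j\lambda_jU_j^\mu$.*

**Proof sketch.** In quantile coordinates, $SW_2^2$ is a squared Hilbert norm, so it suffices to differentiate the quantiles weakly. The integral of a smooth function against $\mu_t^\theta$ can be written using either the quantile function or $(X+tV)\cdot\theta$. Taylor's formula on both sides identifies the derivative. A density argument then yields (6) and the tangency together.

## 5. Global Minimizers

**Standing Assumptions:** The templates and $\mu$ are supported in a compact set $K$, and $\mu^\theta$ has no atoms for $\sigma$-a.e. $\theta$. The maps $T_{j,\theta}^\mu$ are taken jointly Borel, uniformly bounded, and nondecreasing on all of $\mathbb R$. The formula in (F3) gives such versions once each quantile function is extended to $[0,1]$ by its one-sided limits. Define

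$$
\varphi_{j,\theta}^\mu(s)=\int_0^s\bigl(r-T_{j,\theta}^\mu(r)\bigr)\,dr,
\qquad
\Phi_\mu(x)=\sum_j\lambda_j\int_{\mathbb S^{d-1}}\varphi_{j,\theta}^\mu(x\cdot\theta)\,d\sigma(\theta).
$$

The next statement is the certificate of [DM, Thm. 2], modeled on [AC, Prop. 3.8].

**Theorem 2.** *For every $\rho\in\mathcal P_2(\mathbb R^d)$,*

$$
\mathcal F^\lambda(\rho)-\mathcal F^\lambda(\mu)\ge\int\Phi_\mu\,d(\rho-\mu). \tag{7}
$$

*In particular, if a constant $c$ satisfies $\Phi_\mu\ge c$ on $K$ and $\Phi_\mu=c$ $\mu$-a.e., then $\mu$ minimizes $\mathcal F^\lambda$ among the probability measures on $K$.*

**Proof sketch.** Insert quantile functions into the elementary inequality that underlies the optimality of monotone maps, and integrate.

## 6. Conclusions & Discussion

The table records which steps have been replaced.

| Result | Steps in [DM] | Replacement |
|---|---|---|
| Gaussian barycenters | Gelbrich's inequality, the closed form of $W_2$ between Gaussians, and a separate analysis of equality | Identity (5), evaluated at $\gamma_\mu$ and at the templates |
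| First variation | Projected continuity equation, conditional velocities, the derivative theorem for $W_2^2$, and differentiation under the spherical integral | Taylor's formula for a smooth test function, and density |
| Optimality certificate | Kantorovich duality and $c$-transforms | Monotonicity of $T$ |

In the Gaussian theorem, reduction and rigidity now come from the same equation. No property of the function $z$ is used beyond (2) and square integrability. Both proofs rely on the quantile formula and on the fact that projections determine a measure. Some form of the latter is unavoidable, since for $N=1$ the theorem says that a measure at SW distance zero from a Gaussian is Gaussian.

For the first variation, the one-dimensional differentiability is proved rather than quoted. For the certificate the gain is modest: the argument is the original one, with the duality step written out directly.

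## Appendix A. Proofs of Main Results

### A.1 The Gaussian Case

*Proof of Theorem 1.* Fix $\theta$, and let $q=Q_\mu^\theta$ and $p=Q_{\gamma_\mu}^\theta$. The measures $\mu^\theta$ and $\gamma_\mu^\theta$ have the same first two moments, so $\langle q,1\rangle=\langle p,1\rangle$ and $\|q\|=\|p\|$. Therefore, for all real $b$ and $\beta$,

$$
\|q-(b+\beta z)\|^2-\|p-(b+\beta z)\|^2=\beta\,\kappa(\theta),
\qquad \kappa(\theta):=2\langle p-q,z\rangle.
$$

By (F1) and (2), this is (5). Taking $\nu=\gamma_\mu$ in (5) gives

$$
W_2^2(\mu^\theta,\gamma_\mu^\theta)=\kappa(\theta)\sqrt{\theta^\top C_\mu\theta}. \tag{8}
$$

A nonzero positive semidefinite quadratic form is positive outside a proper subspace, hence $\sigma$-a.e. Since $\mu$ is not a Dirac mass, $C_\mu\neq0$, and (8) determines $\kappa$ almost everywhere.

Now take $\nu=\nu_j$ in (5), multiply by $\lambda_j/2$, sum over $j$, and integrate over $\theta$. This gives the equality in (3). The quotient in (3) is positive a.e. because some $\lambda_jS_j$ is nonzero. Since $\mu\ne\gamma_\mu$, the integral is positive by (F2).

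Every non-Gaussian measure thus has a Gaussian competitor of strictly smaller cost, which proves both consequences. $\square$

### A.2 The First Variation

Let $\mathcal H=L^2(\mathbb S^{d-1}\times(0,1),\sigma\otimes du)$, and regard $Q_\mu(\theta,u)=Q_\mu^\theta(u)$ as an element of $\mathcal H$. Put $D_t=Q_{\mu_t}-Q_\mu$ and $M=(\mathbb E|V|^2)^{1/2}$. The pair $(X\cdot\theta,(X+tV)\cdot\theta)$ couples $\mu^\theta$ with $\mu_t^\theta$, so (F1) gives

$$
\|D_t\|_{\mathcal H}=SW_2(\mu_t,\mu)\le M|t|. \tag{9}
$$

Let $\hat\mu(d\theta,ds)=\sigma(d\theta)\,\mu^\theta(ds)$. For $g\in L^2(\hat\mu)$, define

$$
Jg(\theta,u)=g\bigl(\theta,Q_\mu^\theta(u)\bigr),
\qquad
Rg(x)=\int_{\mathbb S^{d-1}}g(\theta,x\cdot\theta)\,\theta\,d\sigma(\theta).
$$

By (F1), $J$ is an isometry into $\mathcal H$. By Fubini's theorem and Jensen's inequality, $R$ is a well-defined contraction into $L^2(\mu;\mathbb R^d)$.

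**Lemma 1.** *For every $g\in L^2(\hat\mu)$, we have $Rg\in\mathrm{Tan}_\mu$ and*

$$
\lim_{t\to0}\,t^{-1}\langle Jg,D_t\rangle_{\mathcal H}=\mathbb E[Rg(X)\cdot V].
$$

*Proof.* The linear functionals $g\mapsto t^{-1}\langle Jg,D_t\rangle_{\mathcal H}$ have norm at most $M$ by (9), and so does $g\mapsto\mathbb E[Rg(X)\cdot V]$. Also, $\mathrm{Tan}_\mu$ is closed. It therefore suffices to prove both assertions for $g$ in the dense subspace $C_c^\infty(\mathbb S^{d-1}\times\mathbb R)$.

Let $G(\theta,s)=\int_0^sg(\theta,r)\,dr$ and $L=\sup|\partial_sg|$. Applying (F1) to $\mu_t$,

$$
\iint G(\theta,Q_\mu+D_t)\,du\,d\sigma=\mathbb E\int G(\theta,X\cdot\theta+tV\cdot\theta)\,d\sigma .
$$

Subtract the same identity at $t=0$, and use Taylor's bound

$$
|G(\theta,s+h)-G(\theta,s)-g(\theta,s)h|\le Lh^2/2
$$

on each side. Together with (9), this gives

$$
\bigl|\langle Jg,D_t\rangle_{\mathcal H}-t\,\mathbb E[Rg(X)\cdot V]\bigr|\le LM^2t^2,
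$$

which proves the limit.

Finally, $Rg=\nabla\psi$ for $\psi(x)=\int G(\theta,x\cdot\theta)\,d\sigma(\theta)$. The function $\psi$ is smooth and bounded, with bounded gradient. If $\chi\in C_c^\infty(\mathbb R^d)$ equals $1$ near the origin, then $\nabla(\chi(\cdot/n)\psi)\to\nabla\psi$ pointwise and boundedly, hence in $L^2(\mu;\mathbb R^d)$. Thus $Rg\in\mathrm{Tan}_\mu$. $\square$

*Proof of Proposition 1.* Let $g_j(\theta,s)=s-T_{j,\theta}^\mu(s)$. By (F3), $g_j(\theta,Q_\mu^\theta)=Q_\mu^\theta-Q_{\nu_j}^\theta$ a.e. Hence $g_j\in L^2(\hat\mu)$ and $Jg_j=Q_\mu-Q_{\nu_j}$. Lemma 1 shows that $U_j^\mu=Rg_j$ lies in $\mathrm{Tan}_\mu$. Expanding the square in $\mathcal H$,

$$
\tfrac12SW_2^2(\mu_t,\nu_j)-\tfrac12SW_2^2(\mu,\nu_j)
=\langle Jg_j,D_t\rangle_{\mathcal H}+\tfrac12\|D_t\|_{\mathcal H}^2 .
$$

By Lemma 1 and (9), the right side is $t\,\mathbb E[U_j^\mu(X)\cdot V]+o(t)$. The weighted sum over $j$ is (6). Uniqueness follows because $C_c^1(\mathbb R^d;\mathbb R^d)$ is dense in $L^2(\mu;\mathbb R^d)$. $\square$

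### A.3 Global Minimizers

*Proof of Theorem 2.* Write $T=T_{j,\theta}^\mu$ and $\varphi=\varphi_{j,\theta}^\mu$. Since $T$ is nondecreasing, $\int_p^q(T(s)-T(p))\,ds\ge0$ for all real $p$ and $q$. Equivalently,

$$
\tfrac12\bigl(q-T(p)\bigr)^2-\tfrac12\bigl(p-T(p)\bigr)^2\ge\varphi(q)-\varphi(p).
$$

Take $p=Q_\mu^\theta(u)$ and $q=Q_\rho^\theta(u)$, so that $T(p)=Q_{\nu_j}^\theta(u)$ a.e. by (F3). Integrate in $(\theta,u)$ and sum with weights $\lambda_j$. By (F1), the result is (7). Fubini's theorem applies because $|\varphi(s)|\le s^2/2+C|s|$, with $C$ independent of $j$ and $\theta$.

Under the stated condition on $\Phi_\mu$, the right side of (7) is nonnegative for every $\rho$ supported in $K$. $\square$

## Appendix B. Standard Facts

*Proof of (F2).* If $SW_2(\mu,\nu)=0$, then $\mu^\theta=\nu^\theta$ for almost every $\theta$, hence for a dense set of directions. The characteristic function of $\mu$ at $r\theta$ equals that of $\mu^\theta$ at $r$. The characteristic functions of $\mu$ and $\nu$ therefore agree on a dense subset of $\mathbb R^d$. They are continuous, so they agree everywhere, and $\mu=\nu$. $\square$

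*Proof of the identity in (F3).* If $\mu^\theta$ has no atoms, then $F_\mu^\theta$ is continuous, so $F_\mu^\theta(Q_\mu^\theta(u))=u$ for $0<u<1$. Apply $Q_\nu^\theta$ to both sides. $\square$
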